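\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assu}[thm]{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\im}{Im}

\title{A sharp threshold for the independence of singular values and\\ singular vectors of random matrices with smooth entries}
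\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a real $M\times N$ matrix with i.i.d.\ standardized entries, where $M/N$ tends to a limit in $(0,1)$. Suppose that the entries have all moments and a density $e^{-V}$, where the derivatives of $V$ of order two and higher are bounded. We prove that $w$ consecutive singular values are asymptotically independent, in total variation, of the entire system of left and right singular vectors if $w\ll N/\log N$ in the bulk, or $w\ll N/(\log N)^3$ at an edge. No further moments need to match. In particular, the Tracy--Widom law holds conditionally on all singular vectors. For every non-Gaussian density in this class both thresholds are sharp: above them, the joint law is asymptotically singular to the product of its marginals. The mutual information between all singular values and all singular vectors is $\frac{J-1}{4}\log N+o(\log N)$, where $J$ is the Fisher information of an entry.
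\end{abstract}

\section{Introduction}

Principal component analysis returns a list of variances and a system of directions, and one is usually examined after the other has been seen. For a matrix of independent standard Gaussian variables this is harmless, because the singular values are exactly independent of the singular vectors. Many features of the values and of the vectors persist for other entry distributions. We ask how much of their independence persists.

The closest results are the comparison theorems of Knowles and Yin \cite{KY} for Wigner matrices and of Ding \cite{D} for sample covariance matrices; see also \cite{TV}. They compare the joint law of finitely many eigenvalues and eigenvector entries with that of the Gaussian ensemble, under two matching moments at the edge and four in the bulk. Dynamical methods later gave the distribution of eigenvector entries without four matching moments \cite{BY,MY,DLY}. For Wigner matrices one can now treat extreme entries \cite{BL,Os} and, for smooth entries, up to $N^{1/2-\epsilon}$ projections \cite{BL}. For eigenvalues alone, Chen and Li \cite{CL} proved convergence to the GOE spectrum in total variation, under a low-degree hypothesis and after adding Gaussian noise.

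To our knowledge, no previous result describes the spectrum of a non-Gaussian i.i.d.\ matrix given its \emph{whole} singular basis. This conditioning fixes all but $M$ of the $MN$ degrees of freedom and leaves no independent entries to replace. We show that local spectral statistics nevertheless keep their Gaussian law, and we find the scale at which this stops being true. The answer involves the Fisher information of the entries, which no finite number of moments determines.

\paragraph{1.1. The model.}
\begin{assu}\label{assu}
$X$ is a real $M\times N$ matrix, and $y=M/N$ converges to a limit in $(0,1)$. Its entries are i.i.d.\ with a fixed density $p=e^{-V}$ of mean zero, variance one and finite moments of all orders. The function $V$ is smooth, and $V^{(r)}$ is bounded for each $r\ge2$.
\end{assu}
Examples, after standardization, are the logistic law and the sum of any bounded variable and an independent Gaussian one. Put
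\[
J=\int V'(x)^2p(x)\,dx,\qquad \kappa=J-1 .
\]
By the Cram\'er--Rao inequality $\kappa\ge0$, with equality only for the Gaussian density. Write
\[
X=\sum_{k=1}^Ms_kO_k,\qquad O_k=\xi_k\zeta_k^*,\qquad s_1>\dots>s_M>0,
\]
for the singular value decomposition. The family $O=(O_1,\dots,O_M)$ records all ordered pairs of singular vectors, up to the unavoidable common sign of $\xi_k$ and $\zeta_k$. Our results apply equally to $N^{-1}TXX^*T^*$ with $T^*T=cI$, which is the conformal null hypothesis of \cite[Section 1.4]{D}. Transposition covers limiting ratios larger than one.

\paragraph{1.2. The Marchenko--Pastur law and spectral windows.}
The measure $N^{-1}\sum_k\delta_{x_k}$, where $x_k=s_k/\sqrt N$, is approximated by a density $\varrho$ of mass $y$ on $[x_-,x_+]$, $x_\pm=1\pm\sqrt y$. In terms of an angle $\theta\in[0,\pi]$,
\begin{equation}\label{angle}
x^2=1+y+2\sqrt y\cos\theta,\qquad \varrho(x)=\frac{2\sqrt y\sin\theta}{\pi x},\qquad \frac{dx}{\varrho(x)}=-\frac\pi2\,d\theta .
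\end{equation}
For $0\le k\le M$ define $\gamma_k\in[x_-,x_+]$ by $N\int_{\gamma_k}^{x_+}\varrho=k$, and let $\theta_k$ be its angle. A \emph{window} is a deterministic set $S=\{k_1+1,\dots,k_2\}\subset\{1,\dots,M\}$. Its arc and its width are
\[
I_S=[\theta_{k_1},\theta_{k_2}],\qquad \omega(S)=|I_S|/\pi .
\]
The full spectrum has width one. For windows inside $[cM,(1-c)M]$ we have $\omega(S)\asymp|S|/N$. For windows containing $1$ or $M$ we have $\omega(S)\asymp(|S|/N)^{1/3}$.

\paragraph{1.3. Main results.}
Let $\sP$ be the law of $(s,O)$, and put $s_S=(s_k)_{k\in S}$. We write $\sP_s$, $\sP_S$, $\sP_O$ and $\sP_{S,O}$ for the laws of $s$, $s_S$, $O$ and $(s_S,O)$. For Gaussian entries, the laws of $s$ and $s_S$ are denoted by $\sG$ and $\sG_S$.

\begin{thm}[Sharp threshold for independence]\label{thm1}
Suppose that Assumption \ref{assu} holds, and let $S=S_N$ be a sequence of windows.
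\begin{itemize}
\item[(i)] If $\omega(S)\log N\to0$, then $\TV(\sP_{S,O},\sG_S\otimes\sP_O)\to0$. Hence $\TV(\sP_{S,O},\sP_S\otimes\sP_O)\to0$.
\item[(ii)] If $\omega(S)\log N\to\infty$ and $p$ is not Gaussian, then both distances tend to $1$.
\end{itemize}
\end{thm}

The threshold is therefore $|S|\asymp N/\log N$ in the bulk and $|S|\asymp N/(\log N)^3$ at the edges. The next theorem measures the dependence above it. We write $\Ent(\cdot\,|\,\cdot)$ for relative entropy.

\begin{thm}[Mutual information]\label{thm2}
Under Assumption \ref{assu}, for every sequence of windows,
\[
\Ent(\sP_{S,O}\,|\,\sP_S\otimes\sP_O)=\frac{J-1}{4}\,\omega(S)\log N+o(\log N).
\]
In particular, the mutual information between $s$ and $O$ is $\frac{J-1}4\log N+o(\log N)$.
\end{thm}

The first distance in Theorem \ref{thm1}(i) is the expected distance between $\sG_S$ and the conditional law of $s_S$ given $O$. So every limit theorem for such a window of the Gaussian spectrum holds conditionally on $O$. For example, Johnstone's theorem \cite{J} gives the following.

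\begin{cor}[Conditional Tracy--Widom law]
Let $F_1$ be the Tracy--Widom distribution function for $\beta=1$. Under Assumption \ref{assu}, in probability,
\[
\sup_t\left|\mathbb P\left(\frac{N^{2/3}(x_1^2-x_+^2)}{y^{-1/6}x_+^{4/3}}\le t\ \middle|\ O\right)-F_1(t)\right|\to0 .
\]
\end{cor}

\begin{rem}
(i) Assumption \ref{assu} allows non-Gaussian densities with any given number of Gaussian moments. Hence no moment matching condition makes the joint law in Theorem \ref{thm1}(ii) a product.

(ii) Some regularity is necessary for Theorem \ref{thm1}(i). By Lemma \ref{local} below, every entry of $\sqrt N\sum_k\gamma_kO_k$ is within $N^{-1/2+\epsilon}$ of the corresponding entry of $X$, with high probability. For lattice-valued entries, rounding then recovers $X$, and so $s$, from $O$.

(iii) We do not treat non-conformal $T$, the case $M/N\to1$, or the critical regime $\omega(S)\log N\asymp1$ of Theorem \ref{thm1}.
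\end{rem}

\paragraph{1.4. A consequence for statistics.}
Suppose that an analyst inspects all loadings $\xi_k$ and normalized scores $\zeta_k$, and only then chooses a rejection region $\mathcal R(O)$ for $s_S$. If the region is calibrated with the Wishart distribution, so that $\sG_S(\mathcal R(O))\le\alpha$, then below the threshold the test has level at most $\alpha+o(1)$ under Assumption \ref{assu}. This holds however the region was chosen. Above the threshold, for non-Gaussian $p$, some choices have nominal level tending to zero and reject with probability tending to one.

\medskip
The proofs rest on the following picture. Given $O$, the singular values form a log-gas subject to an extra force. Section \ref{tools} sets this up. In Section \ref{force} we show that the force behaves like a white noise of variance $J-1$, even after conditioning on $s$. Thus $O$ barely notices a change of the spectrum that is small in Euclidean norm. In Section \ref{below} we resample a window by such a change, which proves Theorem \ref{thm1}(i). Above the threshold, the $j$-th fluctuation mode of the spectrum has variance about $1/(2j)$ and contributes information about $(J-1)/(4j)$. Section \ref{above} makes this precise and proves the remaining assertions. The appendix contains two estimates for the Gaussian ensemble.

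\medskip
\noindent\textbf{Conventions.} Constants $c,C>0$ do not depend on $N$. An event is \emph{overwhelming} if its complement has probability $O(N^{-D})$ for every $D$. We write $a\prec b$, or $a=O_\prec(b)$, if $|a|\le N^\epsilon b$ is overwhelming for every $\epsilon>0$. The symbols $O_P,o_P$ refer to bounds in probability. Matrices and tensors carry the Hilbert--Schmidt norm $\|\cdot\|$ unless otherwise indicated. We index entries by $e=(i,\mu)$, write $E_e$ for the matrix units, and apply scalar functions to matrices entrywise.

\section{Notations and tools}\label{tools}

Put $s^\circ=\sqrt N(\gamma_1,\dots,\gamma_M)$. We use the following consequences of the local Marchenko--Pastur law. The first two are \cite[Theorems 2.10 and 2.8]{BEKYY}. The third follows from \cite[Theorem 1.5]{XYY}, after truncating the entries and using the first.

\begin{lem}\label{local}
Let $M/N$ be as in Assumption \ref{assu}. Let $\sum_ka_k\xi_k\zeta_k^*$ be the singular value decomposition of an $M\times N$ matrix with independent centered entries of variance one, whose moments of each order are uniformly bounded. Uniformly in the indices,
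\begin{gather}
|a_k-s^\circ_k|\prec N^{-1/6}\min(k,M+1-k)^{-1/3},\label{rig}\\
|\xi_k(i)|+|\zeta_k(\mu)|\prec N^{-1/2},\label{deloc}\\
\Big|\sum_{l\le k}\xi_l(i)^2-\frac kM\Big|+\Big|\sum_{l\le k}\zeta_l(\mu)^2-\frac kN\Big|\prec N^{-1/2}.\label{vesd}
\end{gather}
\end{lem}

We call \eqref{rig} rigidity. It gives $|s-s^\circ|\prec1$ and $\sum_k|s_k-s_k^\circ|\prec\sqrt N$.

The law $\sG$ has density proportional to $e^{-H}$ on $\{s_1>\dots>s_M>0\}$, where
\[
H(s)=\tfrac12|s|^2-(N-M)\sum_k\log s_k-\sum_{k<l}\big(\log(s_k-s_l)+\log(s_k+s_l)\big).
\]
Every term is convex and $\nabla^2H\ge I$. Thus $\sG$ satisfies the Brascamp--Lieb inequality, and the Poincar\'e, logarithmic Sobolev and Talagrand inequalities with the Gaussian constants \cite{BGL}. We write $\E^{\sG}$ and $\Var^{\sG}$ for its mean and variance.

Let $dO$ be the law of $O$ for Gaussian entries, and put $h(x)=V'(x)-x$. Then
\begin{equation}\label{joint}
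\sP(ds,dO)=e^{-W(s,O)}\,\sG(ds)\,dO,\qquad W(s,O)=\sum_e\Big(V(X_e)-\tfrac12X_e^2-\tfrac12\log2\pi\Big),
\end{equation}
with $X=\sum_ks_kO_k$. The \emph{force} is $b=\nabla_sW$. Since the $O_k$ are orthonormal,
\begin{equation}\label{hess}
b_k=\ip{h(X)}{O_k},\qquad \|\nabla_s^2W\|_{\mathrm{op}}\le\|h'\|_\infty .
\end{equation}
Integration by parts gives
\begin{equation}\label{hmom}
\E h(X_e)=\E X_eh(X_e)=0,\qquad \E h(X_e)^2=\E h'(X_e)=\kappa .
\end{equation}

Next we recall the changes of variables behind the loop equations \cite{Jo,BLS}. Let $\mathcal F$ be the set of smooth functions supported in $[x_-/2,3]$, and put $u^f(s)_k=N^{-1/2}f(x_k)$. If $f\in\mathcal F$ and $\|f'\|_\infty\le N/2$, then $s\mapsto s+u^f(s)$ is a diffeomorphism of the domain of $H$. Define
\[
\Lambda_f=H(s+u^f)-H(s)-\sum_k\log\Big(1+\frac{f'(x_k)}N\Big),\qquad
\Lambda^W_f=\Lambda_f+W(s+u^f,O)-W(s,O).
\]
Changing variables gives
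\begin{equation}\label{cov}
\E^{\sG}e^{-\Lambda_f}=1,\qquad \E\big[e^{-\Lambda_f^W}\,\big|\,O\big]=1 .
\end{equation}
Put $f^\pm(x,x')=(f(x)\pm f(x'))/(x\pm x')$. Expanding each logarithm, we obtain for all $s$
\begin{equation}\label{taylor}
\Lambda_f=A_f+\tfrac12\big(1+O(\|f'\|_\infty/N)\big)\cQ_s(f),
\end{equation}
where
\begin{align*}
A_f(s)&=\sum_k\Big[\Big(x_k-\frac{1-y}{x_k}\Big)f(x_k)-\frac{f'(x_k)}N\Big]-\frac1N\sum_{k<l}(f^++f^-)(x_k,x_l),\\
\cQ_s(f)&=\frac1N\sum_k\Big[\Big(1+\frac{1-y}{x_k^2}\Big)f(x_k)^2+\frac{f'(x_k)^2}N\Big]+\frac1{N^2}\sum_{k<l}\big((f^+)^2+(f^-)^2\big)(x_k,x_l).
\end{align*}
Replace $f$ by $tf$ in \eqref{cov} and differentiate twice at $t=0$. Using \eqref{hess} and $|u^f|^2\le\cQ_s(f)$, we get for every $f\in\mathcal F$
\begin{equation}\label{stein}
\E^{\sG}A_f^2=\E^{\sG}\cQ_s(f),\qquad \E\big[(A_f+\ip b{u^f})^2\,\big|\,O\big]\le C\,\E[\cQ_s(f)\,|\,O].
\end{equation}

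The limiting form of $\cQ_s$ is
\[
\cQ(f)=\int\Big(1+\frac{1-y}{x^2}\Big)f^2\varrho+\frac12\iint\big((f^+)^2+(f^-)^2\big)\varrho\otimes\varrho .
\]
The odd polynomials $\phi_j(x)=x\sin(j\theta)/(\sqrt y\sin\theta)$, $j\ge1$, form an orthonormal basis of $L^2(\varrho)$. Indeed, by \eqref{angle}, $\hat f_j=\int f\phi_j\varrho$ is the $j$-th Fourier sine coefficient of $\frac\pi2\varrho f$ as a function of $\theta$. We extend $\phi_j$ from $[x_-,x_+]$ to an element of $\mathcal F$ with $\|\phi_j\|_{C^3}\le Cj^7$. Below, $\|f\|_r$ is the Sobolev norm of order $r$.

\begin{lem}\label{modes}
For $f\in\mathcal F$ we have $\cQ(f)=\sum_j2j\hat f_j^2$. Moreover, under $\sG$ and under $\sP$, simultaneously for all $f\in\mathcal F$ and $j\ge1$,
\begin{gather}
|\cQ_s(f)-\cQ(f)|\prec\|f\|_{1/2}\big(N^{-1}\|f\|_{3/2}+N^{-2}\|f\|_{5/2}\big),\label{disc}\\
A_{\phi_j}(s)-A_{\phi_j}(s^\circ)=2j\ip{u^{\phi_j}(s^\circ)}{s-s^\circ}+O_\prec(j^7/N).\label{lin}
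\end{gather}
\end{lem}

\begin{proof}
Let $\mathcal A_f(\nu)=\int(x-\frac{1-y}x)f\,d\nu-\frac12\iint(f^++f^-)\,d\nu\,d\nu$, and let $G_f$ be its first variation at $\varrho$. On $[x_-,x_+]$ the Marchenko--Pastur law satisfies
\[
2\,\mathrm{p.v.}\!\int\frac{\varrho(x')\,dx'}{x^2-x'^2}=1-\frac{1-y}{x^2}.
\]
Hence $\mathcal A_f(\varrho)=0$ for all $f$, and on this interval
\[
G_f(x)=2\,\mathrm{p.v.}\!\int\frac{x'f(x')\varrho(x')}{x^2-x'^2}\,dx',\qquad
G_{\phi_j}=\frac2\pi\,\mathrm{p.v.}\!\int_0^\pi\frac{\sin j\theta'\sin\theta'}{\cos\theta-\cos\theta'}\,d\theta'=2\cos j\theta .
\]
Thus $G_{\phi_j}'=2j\phi_j$. Differentiating $\mathcal A_f((\mathrm{id}+tf)_*\varrho)$ at $t=0$ gives $\int fG_f'\varrho=\cQ(f)+\mathcal A_{ff'}(\varrho)=\cQ(f)$. This proves the first claim.

As a function of $(x_k)$, $A_f$ has Hessian of norm $O(\|f\|_{C^3})$. Its partial derivatives at $(\gamma_k)$ are $G_f'(\gamma_k)+O(\|f\|_{C^3}/N)$. So \eqref{lin} follows from rigidity.

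By rigidity, the distribution functions of $N^{-1}\sum\delta_{x_k}$ and $\varrho$ differ by $O_\prec(1/N)$. Integrating by parts in each variable, for $\Phi=(f^-)^2$ we get
\[
\Big|N^{-2}\sum_{k,l}\Phi(x_k,x_l)-\iint\Phi\,\varrho\otimes\varrho\Big|\prec N^{-1}\|\partial_x\Phi\|_{L^1}+N^{-2}\|\partial_x\partial_{x'}\Phi\|_{L^1}.
\]
Plancherel's theorem, applied in $x$ with $x'-x$ fixed, bounds the $L^2(\R^2)$ norm of an $r$-th derivative of $f^-$ by $C\|f\|_{r+1/2}$. Together with the log-convexity of $r\mapsto\|f\|_r$, this gives the bound in \eqref{disc}. The remaining terms of $\cQ_s$ are handled in the same way, with errors $O_\prec(N^{-1}\|f\|_1^2+N^{-2}\|f\|_1\|f\|_2)$, which obey the same bound.
\end{proof}

The order of magnitude in the next lemma is known \cite{Da}. We need the constant, which comes from a dimension count.

\begin{lem}\label{var}
$\sum_{k=1}^M\Var^{\sG}(s_k)\le\frac12\sum_{n=1}^M\frac1n$.
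\end{lem}

\begin{proof}
Let $X$ be Gaussian. The Hermite components of $s_k(X)$ are invariant under $O(M)\times O(N)$, so only even degrees occur. Let $q_{k,n}$ be the component of degree $2n$, and put $m_n=\sum_k\E\|\nabla q_{k,n}\|^2$. Since $\nabla s_k=O_k$, we have $\sum_nm_n=M$ and $\sum_k\Var s_k=\sum_{n\ge1}m_n/(2n)$.

An invariant polynomial of degree at most $2K$ is a polynomial in $\Tr(XX^*)^j$, $j\le K$. Its gradient at $X$ lies in the span of the $K$ matrices $(XX^*)^{j-1}X$. Let $\Pi_X$ be the projection on this span, and put $F_k=\sum_{n\le K}\nabla q_{k,n}$. By orthogonality of the Hermite components,
\[
\E\|F_k\|^2=\E\ip{F_k}{O_k}=\E\ip{F_k}{\Pi_XO_k},\qquad\text{so}\qquad \E\|F_k\|^2\le\E\|\Pi_XO_k\|^2 .
\]
Summing over $k$ gives $\sum_{n\le K}m_n\le K$. Summation by parts completes the proof.
\end{proof}

The following lemma is proved in Appendix \ref{app}. We write $d_k=s_k-s_{k+1}$.

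\begin{lem}\label{gaps}
(i) $\E^{\sG}\sum_kd_k^{-1}\le CN^{3/2}$, and $\E^{\sG}d_k^{-3/2}\le N^C$ for all $k<M$.

(ii) If $\omega(S)\log N\to0$, then $\sum_{k\in S}\Var^{\sG}(s_k)\to0$.
\end{lem}

\section{The force exerted by the singular vectors}\label{force}

The group $\Gamma=O(M)\times O(N)$ acts on $\R^{M\times N}$ by $X\mapsto RX\tilde R^*$, and diagonally on tensor powers. A tensor field $\cT$ on $\R^{M\times N}$ is \emph{equivariant} if $\cT(gX)=g\cT(X)$ for all $g\in\Gamma$. Put
\[
\cD_m=\sum_eE_e^{\otimes m},\qquad \bar\cD_4=MN\,\E(\xi\zeta^*)^{\otimes4},
\]
where $\xi,\zeta$ are independent uniform unit vectors. Thus $\bar\cD_4$ is the projection of $\cD_4$ on the $\Gamma$-invariant tensors, and $\|\bar\cD_4\|^2=\frac{3M}{M+2}\frac{3N}{N+2}$. For $\cD=\cD_{m_1}\otimes\dots\otimes\cD_{m_n}$ with all $m_a\ge3$, we set $\bar\cD=\bar\cD_4^{\otimes n}$ if all $m_a=4$, and $\bar\cD=0$ otherwise.

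Let $\Psi_r=(-1)^r\nabla^r\mathbf p/\mathbf p$, where $\mathbf p(X)=\prod_ep(X_e)$. For a tensor $\cS$ of order $q$, let $[\cS]$ be the array $(\ip{\cS}{O_{k_1}\otimes\dots\otimes O_{k_q}})_{k_1,\dots,k_q}$.

\begin{prop}\label{white}
Fix integers $q_1,\dots,q_n\ge1$ and functions $g_1,\dots,g_n$ that are polynomials in $h,h'$. Suppose that $\E g_a(X_e)X_e^r=0$ whenever $0\le r\le2-q_a$. Let
\[
\cS=\sum_{e_1,\dots,e_n\ \mathrm{distinct}}\ \bigotimes_{a=1}^ng_a(X_{e_a})E_{e_a}^{\otimes q_a}.
\]
There is a random tensor $\bar\cS$ such that
\[
\E\|\bar\cS\|^2\le C,\qquad \E\big\|\E\big([\cS-\bar\cS]\,\big|\,s\big)\big\|^2\le CN^{-c}.
\]
If $n=1$ and $q_1=2$, then $\bar\cS$ is a fixed multiple of the contraction of $\bar\cD_4$ with $\Psi_2$.
\end{prop}

\begin{cor}\label{corw}
For every deterministic symmetric matrix $B$,
\[
\E|\E(b|s)|^2\le C,\qquad \E\|\E(bb^*|s)-\kappa I\|^2\le C,\qquad \E(b^*Bb-\kappa\Tr B)^2\le C\|B\|^2 .
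\]
Moreover, $\Ent(\sP_s|\sG)\le C$.
\end{cor}

\begin{proof}
Let ${:}\,\cdot\,{:}$ denote Wick powers with respect to the covariance $\kappa I$. Since the $O_k$ are orthonormal, ${:}b^{\otimes q}{:}=[{:}h(X)^{\otimes q}{:}]$. An entry of ${:}h(X)^{\otimes q}{:}$ is a product, over its distinct indices $e$, of Hermite polynomials $h,\ h^2-\kappa,\dots$ evaluated at $X_e$. Sort the entries by the coincidences among their indices. By \eqref{hmom}, this writes ${:}h(X)^{\otimes q}{:}$ as a finite sum of tensors as in Proposition \ref{white}, up to the order of the factors. Hence $\E\|\E({:}b^{\otimes q}{:}\,|s)\|^2\le C_q$. The cases $q=1,2$ are the first two claims. The third follows from
\[
(b^*Bb-\kappa\Tr B)^2=\ip{{:}b^{\otimes4}{:}}{B\otimes B}+4\kappa\ip{{:}b^{\otimes2}{:}}{B^2}+2\kappa^2\Tr B^2 .
\]
By \eqref{joint}, $\nabla\log(d\sP_s/d\sG)=-\E(b|s)$. The logarithmic Sobolev inequality gives the last claim.
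\end{proof}

\subsection{Equivariant tensor fields}

To prove Proposition \ref{white} we must test against arbitrary measurable functions of $s$. All we will use about the resulting tensor fields is their symmetry.

\begin{lem}\label{equi}
Let $Y$ be a matrix as in Lemma \ref{local}, multiplied by a number in $[1/2,2]$. Fix $m$, and let $\cD$ be a product as above of total order $m$. With overwhelming probability, every smooth equivariant field $\cU$ of order $m$ satisfies
\begin{align}
|\ip{\cU(Y)}{E_{e_1}\otimes\dots\otimes E_{e_m}}|&\le N^{1-m/2}\|\cU(Y)\|\qquad\text{for all }e_1,\dots,e_m,\label{eqa}\\
|\ip{\cU(Y)}{\cD-\bar\cD}|&\le N^{-1/20}\big(\|\cU(Y)\|+\|\nabla\cU(Y)\|\big).\label{eqb}
\end{align}
\end{lem}

\begin{proof}
Write $Y=\sum_ka_k\xi_k\zeta_k^*$. Let $\zeta_{M+1},\dots,\zeta_N$ be a uniformly random orthonormal basis of the kernel. Since $N-M\asymp N$, concentration on the sphere extends the bounds on $\zeta_k$ in \eqref{deloc} and \eqref{vesd} to all $k\le N$. We now fix $Y$ and this basis.

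We use two subgroups $\Gamma_0,\Gamma_1$ of $\Gamma$. Let $\E_\iota$ be the Haar average over $(R,\tilde R)\in\Gamma_\iota$, and let $\Pi_\iota$ be the orthogonal projection on the $\Gamma_\iota$-invariant tensors. With $\tau_m(R)=\sum_{i,j}R_{ij}^m$,
\begin{equation}\label{char}
\|\Pi_\iota\cD\|^2=\E_\iota\prod_a\tau_{m_a}(R)\,\tau_{m_a}(\tilde R).
\end{equation}
Every estimate below for $R$ also holds for $\tilde R$, with $N$ in place of $M$.

\emph{Signs.} Let $\Gamma_0$ consist of the pairs $R=\sum_{k\le M}\varepsilon_k\xi_k\xi_k^*$, $\tilde R=\sum_{k\le N}\varepsilon_k\zeta_k\zeta_k^*$, with $\varepsilon_k=\pm1$. It fixes $Y$, and hence $\cU(Y)$. By \eqref{deloc} and Khintchine's inequality, every fixed $L^q$ norm of $R_{ij}$ is $O_\prec(N^{-1/2})$. Therefore
\[
\Big\|\Pi_0\bigotimes_aE_{(i_a,\mu_a)}\Big\|^2=\E_0\prod_aR_{i_ai_a}\tilde R_{\mu_a\mu_a}\prec N^{-m},
\]
which proves \eqref{eqa}. It also follows that $\tau_r(R)$ has all $L^q$ norms $O_\prec(1)$ for $r\ge4$.

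For $r=3$, write $\tau_3(R)=\sum_{j,k,l}\varepsilon_j\varepsilon_k\varepsilon_lt_{jkl}^2$, where $t_{jkl}=\sum_i\xi_j(i)\xi_k(i)\xi_l(i)$. We have $t_{jkl}^2\prec N^{-1}$ and $\sum t_{jkl}^2=M$. So the terms with distinct indices have total variance at most $6\sum t_{jkl}^4\prec1$. The other terms are bounded by $3\sum_{k,l}t_{kkl}^2=3\sum_{k,i}\xi_k(i)^4\prec1$. Hypercontractivity for signs bounds the higher moments, and \eqref{char} gives
\begin{equation}\label{P0}
\|\Pi_0\cD\|\prec1 .
\end{equation}

\emph{Rotations.} Let $w=\lfloor N^{2/3}\rfloor$. Divide $\{1,\dots,M\}$ and $\{M+1,\dots,N\}$ into intervals $B$ with $w\le|B|\le2w$. Let $\Gamma_1=\prod_BSO(|B|)$ act by the same rotation on $(\xi_k)_{k\in B}$ and $(\zeta_k)_{k\in B}$; blocks beyond $M$ act on the $\zeta_k$ only. Let $L_{kl}$ generate the rotation of a pair $k<l$ in the same block. The smallest nonzero eigenvalue of the Casimir operator $-\sum L_{kl}^2$ of $SO(n)$ is $n-1$. So in any representation of $\Gamma_1$,
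\begin{equation}\label{gap}
\|\cU-\Pi_1\cU\|^2\le\frac1{w-1}\sum_{k<l}\|L_{kl}\cU\|^2 .
\end{equation}
By equivariance, $L_{kl}\cU(Y)$ is the derivative of $\cU$ in the direction
\[
L_{kl}Y=(a_l-a_k)(\xi_k\zeta_l^*+\xi_l\zeta_k^*),
\]
which is read as zero for kernel blocks. These directions are orthogonal; the same fact underlies the eigenvector flow of \cite{BY}. By rigidity, $|a_k-a_l|\prec\sqrt N(w/N)^{2/3}$ within a block. Hence
\begin{equation}\label{P1}
\|\cU(Y)-\Pi_1\cU(Y)\|\prec N^{-1/18}\|\nabla\cU(Y)\| .
\end{equation}

Under $\E_1$, the entry $R_{ij}$ is a sum over blocks of independent terms, each a multiple of a coordinate of a uniform unit vector. So $R_{ij}$ is symmetric, and its even moments are at most those of a Gaussian variable of the same variance. By \eqref{vesd} this variance is
\[
\sum_B\frac1{|B|}\sum_{k\in B}\xi_k(i)^2\sum_{l\in B}\xi_l(j)^2=\frac{1+O_\prec(N^{-1/6})}M .
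\]
Thus $\E_1\tau_r=0$ for odd $r$, $0\le\E_1\tau_4\le3+O_\prec(N^{-1/6})$, and $\E_1\tau_r=O(1/N)$ for even $r\ge6$. For $r\ge3$ we have $\sum(L_{kl}\tau_r)^2\le2r^2\tau_{2r-2}$, which is bounded in every $L^q$. The Poincar\'e inequality \eqref{gap}, applied to $\tau_r$ and then to powers of $\tau_r-\E_1\tau_r$, shows that $\tau_r-\E_1\tau_r=O(w^{-1/2})$ in every $L^q$.

If some $m_a\ne4$, then \eqref{char} gives $\|\Pi_1\cD\|^2\prec N^{-1/6}$. If all $m_a=4$, it gives $\|\Pi_1\cD\|^2\le9^n+O_\prec(N^{-1/6})$. In the latter case $\bar\cD$ is the projection of $\cD$ on a subspace of the range of $\Pi_1$. So in both cases
\begin{equation}\label{P2}
\|\Pi_1\cD-\bar\cD\|^2=\|\Pi_1\cD\|^2-\|\bar\cD\|^2\prec N^{-1/6}.
\end{equation}
Since $\Gamma_0$ normalizes $\Gamma_1$, the tensor $\cU-\Pi_1\cU$ at $Y$ is $\Gamma_0$-invariant. Therefore
\[
\ip\cU{\cD-\bar\cD}=\ip{\cU-\Pi_1\cU}{\Pi_0\cD}+\ip\cU{\Pi_1\cD-\bar\cD},
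\]
and \eqref{eqb} follows from \eqref{P0}, \eqref{P1} and \eqref{P2}.
\end{proof}

\subsection{Proof of Proposition \ref{white}}

Let $\cT$ be a bounded measurable equivariant field of order $q=\sum q_a$, and let $D$ be a large constant.

\emph{Step 1: smoothing.} We use the reverse heat flow of \cite{EPRSY}. Let $t$ be a fixed negative power of $N$, and let $\varphi_t$ be the centered Gaussian density of variance $t$. For a Schwartz function $g$, put
\[
g^t=\sum_{k<L}\frac{(-t/2)^k}{k!}\,g^{(2k)} .
\]
Differentiation in $t$ shows that $\varphi_t*g^t-g$ and each of its derivatives are $O(t^L)$ in $L^1$. Since $|p^{(k)}|\le C_k(1+|x|)^kp$, the density $p$ is a Schwartz function, and $p^t\ge0$ for $|x|\le ct^{-1/2}$. We discard the negative part of $p^t$, normalize and recenter. This changes $p^t$ in $L^1$ by less than any power of $N$, and produces a centered density with variance $1+o(1)$ and bounded moments. Let $Y$ have i.i.d.\ entries with this density.

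Let $\cT_t$ be the convolution of $\cT$ with $\varphi_t$ in every entry. It is smooth and equivariant. Bessel's inequality for Hermite polynomials gives
\begin{equation}\label{bessel}
\|\nabla^r\cT_t\|^2\le r!\,t^{-r}\,(\|\cT\|^2)_t .
\end{equation}
If $L$ is large, replacing all $MN$ factors of $\mathbf p$ by $\varphi_t*p^t$ has a negligible effect. More precisely,
\[
\E[\cT(X)\otimes\Psi_r]=\E\nabla^r\cT_t(Y)+O(N^{-D'}\|\cT\|_\infty),\qquad
\E(\|\cT\|^2)_t(Y)=\E\|\cT(X)\|^2+O(N^{-D'}\|\cT\|_\infty^2),
\]
with $D'$ as large as we wish. Choose $t^{r+1}=N^{-1/100}$ and apply \eqref{eqb} to $\nabla^r\cT_t$. For $\cD$ of order $q+r$, with its factors in any order, we obtain
\begin{equation}\label{main}
|\E\ip{\cT\otimes\Psi_r}{\cD-\bar\cD}|\le CN^{-1/25}\|\cT\|_{L^2}+CN^{-D}\|\cT\|_\infty .
\end{equation}

\emph{Step 2: expansion.} Fix a large integer $r_0$. Matching the moments of order less than $r_0$ is a triangular system, and it yields
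\[
g_ap=\sum_{r<r_0}c_{a,r}(-1)^rp^{(r)}+\rho_a^{(r_0)},
\]
where $\rho_a$ is a Schwartz function. The $c_{a,r}$ do not depend on $r_0$, and $c_{a,r}=0$ when $q_a+r\le2$. Insert these expansions into $\E\ip\cS\cT$.

Consider a term containing some $\rho_a^{(r_0)}$, with $e_1,\dots,e_n$ fixed. It is the integral of an entry of $\cT$ against a product of Schwartz functions, all but $n$ of which equal $p$. Replace each factor $g$ by $\varphi_t*g^t$ as in Step 1, now with $t=N^{-1/2}$, and move the $r_0$ derivatives onto $\cT_t$. The absolute value of each exceptional factor is at most a constant times a centered law with bounded moments and the same variance as $p^t$. To see this, mix a small multiple of it with a suitable two-point law. Thus Lemma \ref{equi} applies, and \eqref{eqa} and \eqref{bessel} bound the term by $CN^{1-r_0/4}\|\cT\|_\infty$. For $r_0$ large, the sum of all such terms is $O(N^{-D}\|\cT\|_\infty)$.

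Each remaining term is a constant times
\[
\E\Big\langle\cT\otimes\Psi_r,\sum_{e_1,\dots,e_n\ \mathrm{distinct}}\ \bigotimes_aE_{e_a}^{\otimes(q_a+r_a)}\Big\rangle,\qquad r=\sum_ar_a,\quad q_a+r_a\ge3,
\]
up to the order of the factors. By inclusion and exclusion, the sum over distinct indices is a fixed linear combination of products $\cD$ with all $m_a\ge3$. Replace each $\cD$ by $\bar\cD$, contract with $\Psi_r$, and call the resulting linear combination $\bar\cS$. It does not depend on $r_0$, and it has the stated form when $n=1$, $q_1=2$. The entries of $\Psi_r$ have bounded moments, and two of them are orthogonal unless they involve the same set of indices $e$. Since $\|\bar\cD\|\le C$, this gives $\E\|\bar\cS\|^2\le C$. By \eqref{main},
\begin{equation}\label{dual}
|\E\ip{\cS-\bar\cS}\cT|\le CN^{-1/25}\|\cT\|_{L^2}+CN^{-D}\|\cT\|_\infty .
\end{equation}

\emph{Step 3: duality.} Put $z(s)=\E([\cS-\bar\cS]\,|\,s)$. There is $C_0\ge1$ with $\E\|z\|^4\le N^{C_0}$. The field
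\[
\cT=\mathbf 1(\|z\|\le N^{C_0})\sum_{k_1,\dots,k_q}z_{k_1\dots k_q}(s)\,O_{k_1}\otimes\dots\otimes O_{k_q}
\]
is equivariant, and the left side of \eqref{dual} equals $\|\cT\|_{L^2}^2$. Taking $D=C_0+1$ gives $\|\cT\|_{L^2}\le CN^{-1/25}$. The truncation removes at most $N^{-C_0}$ from $\E\|z\|^2$. \qed

\section{Independence below the threshold}\label{below}

We will replace $s_S$ by an independent sample while moving the whole spectrum very little.

\begin{prop}\label{coupling}
If $\omega(S)\log N\to0$, there is a law $\mathsf C$ of a pair $(s,s')$, with both marginals $\sG$, such that $s'_S$ is independent of $s$ and $\E^{\mathsf C}|s-s'|^2\to0$.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm1}(i)]
Consider the probability measures
\[
\mathsf M=e^{-W(s,O)}\,\mathsf C(ds,ds')\,dO,\qquad \mathsf M'=e^{-W(s',O)}\,\mathsf C(ds,ds')\,dO .
\]
The pair $(s'_S,O)$ has law $\sG_S\otimes\sP_O$ under $\mathsf M$, and law $\sP_{S,O}$ under $\mathsf M'$. With $v=s-s'$, \eqref{hess} gives
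\[
\TV(\mathsf M,\mathsf M')=\E^{\mathsf M}\big(1-e^{W(s,O)-W(s',O)}\big)_+\le\E^{\mathsf M}\min\big(1,|\ip bv|+C|v|^2\big).
\]
Under $\mathsf M$, the law of $(s,s')$ has entropy $\Ent(\sP_s|\sG)\le C$ relative to $\mathsf C$. For any event $\Omega$,
\begin{equation}\label{event}
\Ent(\nu|\nu')\ge\nu(\Omega)\log\frac1{\nu'(\Omega)}-\log2 .
\end{equation}
Hence $|v|\to0$ in $\mathsf M$-probability. Also $O$ and $s'$ are independent given $s$ under $\mathsf M$, so
\[
\E^{\mathsf M}\big(\ip bv^2\,\big|\,s,s'\big)\le\|\E(bb^*|s)\|_{\mathrm{op}}|v|^2=o_P(1)
\]
by Corollary \ref{corw}. Thus $\TV(\mathsf M,\mathsf M')\to0$.
\end{proof}

The proof of Proposition \ref{coupling} couples two diffusions through a common noise and estimates the energy of their difference. These tools are used for local universality in \cite{BEYY,EY}; a decomposition of the displacement into Chebyshev modes also appears in \cite{CL}. Here the window is frozen and its complement moves.

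\begin{proof}[Proof of Proposition \ref{coupling}]
Enlarging $S$, we may assume that $\omega=\omega(S)\ge(\log N)^{-2}$. Passing to a subsequence, we may assume that $I_S$ shrinks to a point $\theta_*$.

\emph{Step 1: construction.} Start from independent samples $s,s'$ of $\sG$. Keep the coordinates in $S$ fixed. For $k\notin S$, solve
\[
ds_k=-\partial_kH(s)\,dt+\sqrt2\,dB_k,\qquad ds'_k=-\partial_kH(s')\,dt+\sqrt2\,dB_k
\]
with the same Brownian motions. The drift is smooth inside the domain. The density vanishes at least linearly at the boundary, which therefore has zero capacity. So the solutions exist for all time and are stationary \cite{FOT}. Let $\mathsf C$ be the law of the pair at an independent uniform time in $[0,e^N]$. Its marginals are $\sG$, and $s'_S$ is independent of $s$. In this proof $\E=\E^{\mathsf C}$ and $v=s-s'$. Boundary terms from averaging in time are exponentially small and will be omitted.

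Choose a smooth $\chi:[0,\pi]\to[0,1]$ that equals one within distance $\omega$ of $I_S$ and vanishes beyond distance $5\omega$. We can arrange that $\|\chi^{(r)}\|_\infty\le C_r\omega^{-r}$, and that $\chi$ is constant on $[0,\omega]$ and on $[\pi-\omega,\pi]$. We also view $\chi$ as a function of $x$, extended by constants; its derivatives in $x$ are $O_\prec(1)$. Let $S'$ be the set of $k$ with $\theta_k$ within distance $10\omega$ of $I_S$. By Lemma \ref{gaps}(ii),
\begin{equation}\label{inside}
\E\sum_{k\in S'}v_k^2\le4\sum_{k\in S'}\Var^{\sG}(s_k)\to0 .
\end{equation}

\emph{Step 2: high frequencies.} Put $\psi_k=1-\chi(\theta_k)$, which vanishes on $S$. Averaging the time derivative of $\sum\psi_kv_k^2$ gives
\[
\E\sum_k\psi_kv_k\big(\partial_kH(s)-\partial_kH(s')\big)=0 .
\]
The one-body terms of $H$ contribute nonnegatively. By rigidity the terms $\log(s_k+s_l)$ contribute $O_\prec(1)$. With $c_{kl}=(s_k-s_l)^{-1}(s'_k-s'_l)^{-1}$, the term $-\log(s_k-s_l)$ contributes
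\[
c_{kl}(v_k-v_l)(\psi_kv_k-\psi_lv_l)\ge\psi_kc_{kl}(v_k-v_l)^2-|\psi_k-\psi_l|\,|v_l|\,c_{kl}|v_k-v_l| .
\]
We bound the last term. If $l-k\ge N^\epsilon$, rigidity gives $|\psi_k-\psi_l|c_{kl}\prec(l-k)^{-1}$, so these pairs contribute $O_\prec(|v|^2)=O_\prec(1)$. If $0<l-k<N^\epsilon$ and $\psi_k\ne\psi_l$, both angles are at distance at least $\omega/2$ from $0$ and $\pi$. Then $|\psi_k-\psi_l|\prec N^{\epsilon-1}$ and $|v_l|\prec N^{-1/2}$, while
\[
c_{kl}|v_k-v_l|=\Big|\frac1{s_k-s_l}-\frac1{s'_k-s'_l}\Big|\le\frac1{d_k}+\frac1{d'_k}.
\]
By Lemma \ref{gaps}(i), these pairs contribute at most $N^{3\epsilon}$ in expectation. The event where rigidity fails is negligible, by H\"older's inequality and the second bound in that lemma. As $\epsilon$ is arbitrary,
\begin{equation}\label{energy}
\E\sum_{k<l}\psi_kc_{kl}(v_k-v_l)^2\prec1 .
\end{equation}

Let $n=\lfloor N^{c_0}\rfloor$, where $c_0>0$ is small. Divide $\{1,\dots,M\}$ into $n$ intervals $B$ of nearly equal length. Let $\bar v$ be obtained by averaging $v$ on each of them. By rigidity the singular values in a block span a length $O(\sqrt Nn^{-2/3})$, so
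\begin{equation}\label{block}
\sum_{k<l\in B}c_{kl}(v_k-v_l)^2\ge cn^{1/3}\sum_{k\in B}(v_k-\bar v_k)^2 .
\end{equation}
Every block on which $\psi$ is not identically one lies in $S'$. So \eqref{inside}--\eqref{block} give $\E|v-\bar v|^2\to0$.

\emph{Step 3: reduction to low frequencies.} Put $K=n^3$, $u_j=u^{\phi_j}(s^\circ)$ and $\hat v_j=\ip{u_j}v$. Replacing $N^{-1}\sum_kg(\gamma_k)$ by $\int g\varrho$ costs at most $N^{-1}$ times the total variation of $g$. In the rest of the proof, the errors from this replacement, from Taylor expansion and from Lemma \ref{modes} are $O_\prec(K^C/N)$, with an absolute constant $C$. We fix $c_0$ so small that they are below $N^{-1/2}$, even after summation over $j\le K$. In particular, the Gram matrix of $u_1,\dots,u_K$ has operator norm at most $2$.

For a block $B=\{k_1+1,\dots,k_2\}$, let $f_B$ be the indicator of $[\gamma_{k_2},\gamma_{k_1})$, normalized in $L^2(\varrho)$. These functions are orthonormal, and $|\bar v|^2=\sum_B\ip{u^{f_B}(s^\circ)}v^2$. Since $\varrho f_B$ has total variation $O(\sqrt n)$, the $j$-th coefficient of $f_B$ is $O(\sqrt n/j)$. Truncating the expansions at $K$ therefore gives
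\[
|\bar v|\le\Big(\sum_{j\le K}\hat v_j^2\Big)^{1/2}+Cn^{-1/2}|v| .
\]
It remains to show that $\sum_{j\le K}\E\hat v_j^2\to0$.

\emph{Step 4: low frequencies.} Let $f=(1-\chi)\phi_j$ and $\ell(s)=\sum_k\int_0^{x_k}f$, so that $\nabla\ell=u^f$. With overwhelming probability $f$ vanishes near all frozen coordinates, and then $d\ell=-A_f\,dt+\sqrt2\ip{u^f}{dB}$. Write $\Delta$ for the difference of a quantity at $s$ and at $s'$. It\^o's formula for $(\Delta\ell)^2$ gives
\[
\E[\Delta\ell\,\Delta A_f]=\E|\Delta u^f|^2+O(N^{-1})=O_\prec(K^C/N).
\]
Put $\alpha_j=\ip{u^{\chi\phi_j}(s^\circ)}v$. Up to errors $O_\prec(K^C/N)$, Taylor expansion gives $\Delta\ell=\hat v_j-\alpha_j$, and \eqref{lin} gives $\Delta A_f=2j\hat v_j-\Delta A_{\chi\phi_j}$. By the Cauchy--Schwarz inequality, \eqref{stein} and \eqref{disc},
\begin{equation}\label{low}
\E\hat v_j^2\le C\,\E\alpha_j^2+Cj^{-2}\cQ(\chi\phi_j)+O_\prec(K^C/N).
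\end{equation}
Extend $\chi$ evenly to the circle. The coefficients of $\chi\phi_j$ are the sine coefficients of $\chi(\theta)\sin j\theta$. So Lemma \ref{modes} gives
\begin{equation}\label{Qchi}
\cQ(\chi\phi_j)\le C\big(j\|\chi\|_{L^2}^2+\|\chi\|_{H^{1/2}}^2\big).
\end{equation}
For our cutoff this is at most $C(j\omega+1)$. Also $\sum_{j\le K}\alpha_j^2\le2\sum_{k\in S'}v_k^2$. By \eqref{inside}, for each fixed $j_0$,
\[
\sum_{j_0<j\le K}\E\hat v_j^2\le C\omega\log N+C/j_0+o(1).
\]

For $j\le j_0$ we use a different cutoff. Points have zero $H^{1/2}$ capacity. So there is a smooth even $\chi$, independent of $N$, equal to one near $\theta_*$ and constant near $0$ and $\pi$, whose $H^{1/2}$ norm is as small as we wish. The bounds \eqref{low} and \eqref{Qchi} hold for it too. The Poincar\'e inequality gives $\E\alpha_j^2\le4|u^{\chi\phi_j}(s^\circ)|^2\le C\|\chi\|_{L^2}^2+o(1)$. Hence $\E\hat v_j^2\to0$ for each fixed $j$. Letting $j_0\to\infty$ completes the proof.
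\end{proof}

\section{Dependence above the threshold}\label{above}

Assume $\kappa>0$, since Theorem \ref{thm2} is trivial otherwise. Put $\sP^0=\sG\otimes\sP_O$. We first bound the sum of the two relative entropies between $\sP$ and $\sP^0$. We then prove lower bounds that exhaust this sum.

\begin{lem}\label{upper}
$\Ent(\sP|\sP^0)+\Ent(\sP^0|\sP)\le\frac\kappa2\log N+C\sqrt{\log N}$.
\end{lem}

\begin{proof}
Let $s'$ have law $\sG$ and be independent of $X$. By \eqref{joint}, the left side equals $\E[W(s',O)-W(s,O)]$. Put $v=s'-s$, $F=\sum_kv_kO_k$ and $\cS=\sum_e(h'(X_e)-\kappa)E_e^{\otimes2}$. Then
\[
W(s',O)-W(s,O)=\ip bv+\frac\kappa2|v|^2+\frac12\ip\cS{F\otimes F}+O\big(|v|^2\max_e|F_e|\big).
\]
By Lemma \ref{local}, $|v|\prec1$ and $F_e\prec N^{-1/2}$, so the last term has mean $o(1)$. By Corollary \ref{corw} and Talagrand's inequality, $\sP_s$ and $\sG$ are at bounded quadratic Wasserstein distance. Lemma \ref{var} then gives $\E|v|^2\le\log N+C\sqrt{\log N}$. Also $|\E\ip bv|=|\E\ip{\E(b|s)}v|\le C\sqrt{\log N}$.

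It remains to show that $\E\ip\cS{F\otimes F}=O(1)$. By Proposition \ref{white} it suffices to bound the mean of $\ip{\bar\cD_4}{F\otimes F\otimes\Psi_2}$. The formula for fourth moments on spheres gives, for any matrix $Z$,
\[
(M+2)(N+2)\ip{\bar\cD_4}{F\otimes F\otimes Z\otimes Z}=\|F\|^2\|Z\|^2+2\ip FZ^2+O(\|F^*Z\|^2+\|FZ^*\|^2).
\]
We have $\Psi_2=V'(X)^{\otimes2}-\sum_eV''(X_e)E_e^{\otimes2}$. The sum $\sum_e(V'^2-V'')(X_e)$ has independent centered terms and is $O_\prec(N)$. Lemma \ref{local}, applied to $V'(X)/\sqrt J$, gives $\|V'(X)\|_{\mathrm{op}}^2\prec N$. Hence
\[
|\ip{\bar\cD_4}{F\otimes F\otimes\Psi_2}|\le CN^{-2}\ip F{V'(X)}^2+O_\prec(N^{-1}).
\]
Finally, $\ip F{V'(X)}=\ip vs+\ip vb$. Here $2\ip vs=|s'|^2-|s|^2-|v|^2$ has second moment $O(N^2)$. Corollary \ref{corw} with $B=I$ gives $\E|b|^4\le CN^2$, so $\E\ip vb^2\prec N$.
\end{proof}

Next we use $O$ to predict the displacement of the spectrum. Fix $\epsilon\in(0,1/2)$. Let $\chi:[0,\pi]\to[0,1]$ vanish within distance $1/\log N$ of the endpoints and satisfy $\|\chi^{(r)}\|_\infty\le C_r(\log N)^r$ for all $r$. Suppose that
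\[
\cE_0:=\frac\kappa2(1-2\epsilon)\Big(\frac1\pi\int_0^\pi\chi^2\,d\theta\Big)\log N\to\infty .
\]

\begin{lem}\label{test}
There is a function $f\in\mathcal F$, depending only on $O$, supported in the support of $\chi$ and satisfying $\|f'\|_\infty\le N/2$, with the following properties.
\begin{itemize}
\item[(a)] With overwhelming probability under $\sP$ and under $\sP^0$, we have $|u^f|\le N^{-\epsilon/3}$ and $\Lambda_{\pm f}\le\pm A_f+\cE_0/2+1$.
\item[(b)] Under $\sP$, $A_f=-\cE_0+O_P(\sqrt{\cE_0})$.
\item[(c)] Under $\sP^0$, $\Lambda^W_{-f}\le-\cE_0/2+O_P(\sqrt{\cE_0})$.
\end{itemize}
\end{lem}

\begin{proof}
All sums over $j$ run over $N^\epsilon\le j\le N^{1-\epsilon}$. Let $b^\circ=\nabla_sW(s^\circ,O)$, which depends only on $O$. By \eqref{hess} and rigidity, $|b-b^\circ|\prec1$ under both measures. Put
\[
\tilde u_j=u^{\chi\phi_j}(s^\circ),\qquad \beta_j=\ip{b^\circ}{\tilde u_j},\qquad B=\sum_j\frac{\tilde u_j\tilde u_j^*}{2j},\qquad \cE=\sum_j\frac{\beta_j^2}{2j}=\ip{b^\circ}{Bb^\circ}.
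\]
On the support of $\chi$, the passage between $x$ and $\theta$ and multiplication by $\chi/\varrho$ change Sobolev norms by at most powers of $\log N$. So $g=\chi\sum_jc_j\phi_j$ satisfies $\|g\|_r^2\prec\sum_jj^{2r}c_j^2$. Comparing a sum with an integral gives
\[
\Big|\sum_jc_j\tilde u_j\Big|^2=\int g^2\varrho+O_\prec(N^{-\epsilon}|c|^2).
\]
Hence $\|B\|_{\mathrm{op}}\le N^{-\epsilon}$ and $\kappa\Tr B=\cE_0+o(1)$, and so $\|B\|\to0$. By Corollary \ref{corw} and $|b-b^\circ|\prec1$, we get $\cE=\cE_0+o_P(1)$ and $|b^\circ|=O_P(\sqrt N)$. Define
\[
f=\mathbf 1(|\cE-\cE_0|\le1)\,\chi\sum_j\frac{\beta_j}{2j}\,\phi_j .
\]
Deterministically,
\[
\|f\|_0^2\prec N^{-\epsilon},\qquad \|f\|_r^2\prec N^{(1-\epsilon)(2r-1)}\quad(r\ge1/2),\qquad \|f'\|_\infty\prec N^{1-\epsilon}.
\]
By Lemma \ref{modes}, $\cQ(f)$ is the squared $\dot H^{1/2}$ norm of $\chi\sum_j\frac{\beta_j}{2j}\sin j\theta$ when $f\neq0$. The normalization is such that it would equal $\cE$ without the factor $\chi$. The commutator of $\chi$ with $|\partial_\theta|^{1/2}$ has norm at most $\sum_k|k|^{1/2}|\hat\chi(k)|\prec1$, and $0\le\chi\le1$. Thus $\cQ(f)\le\cE_0+1+o(1)$. By \eqref{disc}, $\cQ_s(f)=\cQ(f)+O_\prec(N^{-\epsilon})$. Also $|u^f|^2\prec\|f\|_0^2+N^{-1}\|f\|_0\|f\|_1\prec N^{-\epsilon}$. Now (a) follows from \eqref{taylor}. Since $\cQ_s(f)\le N^C$ always, we also have $\E\cQ_s(f)\le\cE_0+2$ under both measures.

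Near the support of $f$, rigidity gives $|x_k-\gamma_k|\prec1/N$. By the Cauchy--Schwarz inequality on each interval between $x_k$ and $\gamma_k$,
\[
|u^f(s)-u^f(s^\circ)|\prec N^{-1}\|f\|_1\prec N^{-1/2-\epsilon/2}.
\]
Consequently, under both measures,
\[
\ip b{u^f(s)}=\ip{b^\circ}{u^f(s^\circ)}+o_P(1)=\cE_0+o_P(1).
\]
We apply \eqref{stein} conditionally on $O$. Under $\sP$ it gives $A_f+\ip b{u^f}=O_P(\sqrt{\cE_0})$, which is (b). Under $\sP^0$ it gives $A_f=O_P(\sqrt{\cE_0})$. Then (c) follows from (a) and $\Lambda^W_{-f}=\Lambda_{-f}-\ip b{u^f}+O(|u^f|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}(ii)]
Suppose that the support of $\chi$ lies in $I_S$, at distance at least $1/\log N$ from its endpoints. Let $\hat s$ agree with $s$ on $S$ and with $s^\circ$ elsewhere. With overwhelming probability, a coordinate $l\notin S$ enters $A_f$ only through
\[
-\frac2N\sum_{k\in S}\frac{x_kf(x_k)}{x_k^2-x_l^2},
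\]
and the denominators of the nonzero terms are at least a negative power of $\log N$ in absolute value. Hence
\[
|A_f(\hat s)-A_f(s)|\prec|u^f|\sum_l|x_l-\gamma_l|\prec N^{-\epsilon/3}.
\]
The event $\Omega=\{A_f(\hat s)\le-\cE_0+\cE_0^{2/3}\}$ depends only on $(s_S,O)$. By Lemma \ref{test}, \eqref{cov} and Markov's inequality, for every $D$,
\begin{equation}\label{sep}
\sP(\Omega)\to1,\qquad \sP^0(\Omega)\le\exp\big(-\cE_0/2+\cE_0^{2/3}+2\big)+O(N^{-D}).
\end{equation}
If $\omega(S)\log N\to\infty$, a bump $\chi$ on the middle third of $I_S$ is admissible and has $\cE_0\to\infty$. So $\TV(\sP_{S,O},\sG_S\otimes\sP_O)\to1$. Since $\Ent(\sP_S|\sG_S)\le C$, \eqref{event} shows that $(\sP_S\otimes\sP_O)(\Omega)\to0$ as well.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Passing to a subsequence, assume that $I_S$ converges to an interval $I$ of length $\pi\omega$. Let $\sP^1$ be the law obtained by sampling $(s_S,O)$ from $\sP_{S,O}$, and then the other singular values from $\sG(\,\cdot\,|s_S)$. Put
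\[
\mathcal I_1=\Ent(\sP_{S,O}|\sG_S\otimes\sP_O),\qquad \mathcal I_2=\Ent(\sP|\sP^1),\qquad \mathcal I_3=\Ent(\sP^0|\sP).
\]
The chain rule gives $\mathcal I_1+\mathcal I_2=\Ent(\sP|\sP^0)$. By Lemma \ref{upper},
\begin{equation}\label{sum}
\mathcal I_1+\mathcal I_2+\mathcal I_3\le\big(\tfrac\kappa2+o(1)\big)\log N .
\end{equation}

We bound each term below by $(1-o(1))\cE_0/2$, using \eqref{event} and a cutoff $\chi$ independent of $N$.
\begin{itemize}
\item For $\mathcal I_1$, take $\chi$ supported in the interior of $I$ and use \eqref{sep}.
\item For $\mathcal I_2$, take $\chi$ supported in $(0,\pi)\setminus I$. When no $x_k$ with $k\in S$ lies in the support of $\chi$, the change of variables fixes $s_S$, and so $\E^{\sG}(e^{-\Lambda_f}|s_S)=1$. The event that this happens and $\Lambda_f\le-\cE_0/2+\cE_0^{2/3}$ therefore has $\sP^1$-probability at most $\exp(-\cE_0/2+\cE_0^{2/3})$. Its $\sP$-probability tends to one by Lemma \ref{test}(a) and (b).
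\item For $\mathcal I_3$, take $\chi$ supported in $(0,\pi)$. The event $\{\Lambda_{-f}^W\le-\cE_0/2+\cE_0^{2/3}\}$ has $\sP$-probability at most $\exp(-\cE_0/2+\cE_0^{2/3})$ by \eqref{cov}. Its $\sP^0$-probability tends to one by Lemma \ref{test}(c).
\end{itemize}
Let $\epsilon\to0$, and let each $\chi$ increase to the indicator of its allowed set. If that set is empty, use $\mathcal I_a\ge0$. We obtain
\[
\liminf\frac{\mathcal I_1}{\log N}\ge\frac\kappa4\,\omega,\qquad
\liminf\frac{\mathcal I_2}{\log N}\ge\frac\kappa4(1-\omega),\qquad
\liminf\frac{\mathcal I_3}{\log N}\ge\frac\kappa4 .
\]
These bounds add up to $\kappa/2$, so \eqref{sum} forces $\mathcal I_1/\log N\to\kappa\omega/4$. The mutual information equals $\mathcal I_1-\Ent(\sP_S|\sG_S)=\mathcal I_1+O(1)$.
\end{proof}

\appendix
\section{Proof of Lemma \ref{gaps}}\label{app}

All expectations here refer to $\sG$.

\emph{Proof of (i).} Let $s^*$ minimize $H$. The numbers $(s^*_k)^2$ are the zeros of the Laguerre polynomial $L_M^{(\alpha)}$, where $\alpha=N-M-1$. The function $F(t)=e^{-t^2/2}t^{\alpha+1/2}L_M^{(\alpha)}(t^2)$ solves
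\[
F''+\Big(2M+2N-t^2+\frac{1/4-\alpha^2}{t^2}\Big)F=0;
\]
see \cite[Sections 5.1 and 6.7]{Sz}. By Sturm comparison, the gaps of $s^*$ satisfy $d_k^*\ge\pi/(2\sqrt N)$.

Integration by parts gives $\E\ip{\nabla H(s)-\nabla H(s^*)}{s-s^*}=M$. Each term of $H$ contributes nonnegatively, and the term $-\log d_k$ contributes $d_k/d_k^*+d_k^*/d_k-2$. Hence $\E\sum_kd_k^*/d_k\le3M$, which is the first claim.

By Pr\'ekopa's theorem, $d_k$ has density $t\,g(t)$ with $g$ log-concave on $(0,\infty)$. A positive log-concave variable $Z$ satisfies $\E Z^{-1/2}\le C(\E Z)^{-1/2}$. Applying this to the density $g/\int g$ gives $\E d_k^{-3/2}\le C(\E d_k^{-1})^{3/2}$, which proves the second claim.

\medskip
\emph{Proof of (ii).} We first show that
\begin{equation}\label{gapsum}
\sum_{k,\,k+1\in S}\E d_k^2\le C\omega(S)+N^{-c}.
\end{equation}
To avoid losing a factor $N^\epsilon$, we use a loop equation on the microscopic scale, as in \cite{BMP}. Fix $x$ with $\varrho=\varrho(x)\ge cN^{-1/10}$. Let $z=x^2+i\eta$ with $(N\varrho)^{-1}\le\eta\le N^{-1/2}$, and put $m(z)=N^{-1}\sum_k(x_k^2-z)^{-1}$. Take $f(t)=t/(t^2-z)$ on a fixed neighbourhood of $[x_-,x_+]$, cut off outside it. With overwhelming probability, direct computation gives
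\[
A_f=N\big(zm^2+(z-1+y)m+y\big)+zm'+m,
\]
and
\[
|m|^2+|m'|^2+\cQ_s(\operatorname{Re}f)+\cQ_s(\im f)\le C(\im m/\eta)^2 .
\]
The roots $m_\pm$ of the quadratic polynomial above satisfy $\im m_\pm=\pm(1+o(1))\pi\varrho/(2x)$. Put $Z=\im m/\im m_+\ge0$. The polynomial has modulus at least $c\varrho^2|Z^2-1|$, so \eqref{stein} yields
\[
\E(Z^2-1)^2\le C(N\eta\varrho)^{-2}(1+\E Z^2),\qquad\text{and hence}\qquad \E(Z-1)^2\le C(N\eta\varrho)^{-2}.
\]
If no $x_k^2$ lies within $\eta$ of $x^2$, then $\im m(x^2+i\eta/4)\le\frac12\im m(x^2+i\eta)$. So $|Z-1|\ge1/5$ at one of these two points, and the event has probability at most $C(N\eta\varrho)^{-2}$. Integrating in $\eta$, and using rigidity for $\eta>N^{-1/2}$, we get
\[
\E\min_k|x-x_k|\le\frac C{N\varrho(x)}.
\]
Now $d_k^2=4N\int_{x_{k+1}}^{x_k}\min_l|x-x_l|\,dx$. By \eqref{angle} and rigidity, the indices with $\min(k,M-k)\ge N^{7/10}$ therefore contribute at most $C\omega(S)+N^{-c}$ to \eqref{gapsum}. The other indices contribute $O_\prec(N^{-1/10})$ by rigidity. This proves \eqref{gapsum}.

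Let $u$ be a unit vector with zero sum, supported on an interval $B$ of indices. Let $\Delta_B$ be the diameter of $\{s_k:k\in B\}$. The Hessian of $H$ dominates $|B|\Delta_B^{-2}$ times the projection on such vectors. So the Brascamp--Lieb inequality gives
\[
\Var\ip us\le\E\Delta_B^2/|B|\le\sum_{k,\,k+1\in B}\E d_k^2 .
\]
Bisect $S$ repeatedly and sum over the resulting Haar basis, which has $O(\log N)$ generations. With $u_S=|S|^{-1/2}\mathbf 1_S$, \eqref{gapsum} gives
\[
\sum_{k\in S}\Var s_k\le\Var\ip{u_S}s+C\omega(S)\log N+o(1).
\]
Finally, divide $\{1,\dots,M\}$ into a fixed number $n$ of nearly equal intervals, and let $\bar u_S$ be the blockwise average of $u_S$. Then $\Var\ip{\bar u_S}s\le|\bar u_S|^2\le Cn|S|/N\to0$. The Brascamp--Lieb bound, applied to all blocks together, gives $\Var\ip{u_S-\bar u_S}s\le\E\max_B\Delta_B^2/|B|\le Cn^{-1/3}$. Since $n$ is arbitrary, $\Var\ip{u_S}s\to0$. \qed

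\end{document}
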